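# FUSE: Safe Reinforcement Learning at the Unconstrained Regret Rate, with No Safety Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for learning a constrained Markov decision process (CMDP) safely in every episode grow with the inverse of a safety margin, and in general this price cannot be avoided. We show that it disappears when the dynamics that generate the constraint cost are known, even though the rest of the environment, and hence the cost of a policy, is unknown. This setting includes every budget on known action costs. For one constraint, our algorithm FUSE is safe in all episodes with high probability and has regret $\tilde O(\sqrt{H^3SAK})$, where $S$, $A$ and $K$ are the numbers of states, actions and episodes and $H$ is the horizon. This is the minimax rate of unconstrained reinforcement learning. It holds for every $K$ and every feasible budget, without a given baseline policy or Slater's condition. For several constraints we prove a dichotomy. If one policy minimizes all the costs from every starting point, the same rate holds up to a polynomial in the number of constraints. Otherwise some starting point and strictly feasible budget force linear regret. We also treat general model classes and unknown safety dynamics. The main tool is a randomized stopping rule that replaces pessimistic tightening of the constraint.

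## 1 Introduction

A base station that streams video may know exactly how much power each transmission mode uses, and still not know how the user's buffer evolves. It must learn when to transmit while keeping its expected power within budget in every session. Does this requirement make learning slower than it would be without a budget?

The available theory suggests that it does. OptPess-LP [1], DOPE [2] and DOPE+ [3] start from a baseline policy whose cost is below the budget by a margin $\gamma$, and their regret bounds are proportional to $1/\gamma$. MA-OPS [4] replaces $\gamma$ in the leading term by the largest achievable margin $\rho$. Lower bounds show that a dependence on the margin is necessary in general [4, 5, 6].

These lower bounds hide the cost of the actions from the learner. In many systems, however, the mechanism that produces the cost is understood. Simão, Jansen and Spaan [7] formalized this knowledge as an abstraction of the CMDP and proposed the AlwaysSafe algorithm for it. Bura et al. [2] list the regret of AlwaysSafe as unknown and observe linear growth in simulations. Both benchmarks in the main text of [2] have such an abstraction, since their constraint cost depends only on the action. To our knowledge, the best bounds for this setting are still the general ones in Table 1.

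**Table 1.** Leading regret terms for one constraint, without logarithmic factors.

| Algorithm | Prior knowledge | Regret |
|---|---|---|
| AlwaysSafe [7] | safety model | none known |
| OptPess-LP [1] | baseline | $H^3\sqrt{S^3AK}/\gamma$ |
| DOPE [2] | baseline | $H^3S\sqrt{AK}/\gamma$ |
| DOPE+ [3] | baseline | $H^{2.5}S\sqrt{AK}/\gamma$ |
| MA-OPS [4] | baseline | $H^3S\sqrt{AK}/\rho$ |
| **FUSE** | safety model | $\sqrt{H^3SAK}$ |
| Unconstrained lower bound [8] | | $\sqrt{H^3SAK}$ |

We determine the optimal regret in this setting and identify where the price of safety comes from.

- With one constraint, safety costs only logarithmic factors, for every feasible budget (Theorem 3).
- With several constraints, a margin-free bound holds from all starting points if and only if the constraints agree on a safest action (Theorems 3 and 4).
- The margin also disappears for general model classes. If the safety dynamics must be learned too, the $\sqrt K/\gamma$ term involves only the number of safety-relevant states (Theorem 5).

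Tightening the constraint by a confidence width fails when the margin is smaller than the error in estimating a mean cost. FUSE (Forecast-Underwritten Safe Exploration) avoids estimating a mean. It plans optimistically under the untightened constraint and forecasts the distribution of the plan's cost. It then runs the plan with a *fuse*, which switches to the safest actions with a probability that increases as the accumulated cost becomes more surprising under the forecast. If the forecast tail probabilities are correct to within $\epsilon$, the expected cost is at most the forecast mean, and the fuse trips with probability $O(\epsilon\log(e/\epsilon))$. Neither statement involves the scale of the costs or of the budget.

**Related Work:**

**Known safety dynamics:** Shielding [9] uses a known abstraction to block unsafe actions. Theorem 4(c) shows that, for expected-cost constraints, a shield that is valid in every environment with the given abstraction can force linear regret. Rewriting costs as advantages is potential-based shaping [10], and Wagener et al. [11] use cost advantages to trigger a backup policy. For factored CMDPs, [12] separates performance-relevant from safety-relevant dimensions in the sample complexity of returning a feasible policy. We require safety during learning.

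**Resource constraints:** Learning with knapsacks [13] also relies on an action that consumes nothing. Its budget is shared across episodes, so overspending in one episode can be repaid later. Our requirement rules this out.

**Exploration in unconstrained RL:** Our planner is a soft version of R-max [14]. Bonuses of order $1/n$ appear in [3] and in the quasi-optimism of Lee and Oh [15], whose argument we adapt. The union bound over count profiles is due to Zhang, Chen, Lee and Du [16]. Theorem 5 uses optimistic maximum likelihood [17] and the baseline mixing of [6]. The fuse and its calibration are the new ingredients.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. For a distribution $p$, $pf$ is the mean of $f$. Vector inequalities are coordinatewise. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Preliminaries and Problem Formulation

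### 2.1 Constrained Markov Decision Process

There are $S$ states, $A$ actions and $m$ constraints. An episode starts at a state $s_1$ drawn from an unknown law. At step $h\in[H]$ the agent plays $a_h$, earns $r_h(s_h,a_h)\in[0,1]$, incurs costs $c_{i,h}(s_h,a_h)\in[0,1]$ for $i\in[m]$, and moves according to an unknown kernel $P_h$. Rewards are deterministic and are revealed when earned. A triple $z=(h,s,a)$ is called a *row*, and $P_z$ is its next-state law.

A policy may use private randomness and the history of the current episode. Its expected total reward and costs are $V_r^\pi$ and $V_{c_i}^\pi$. It is **safe** if $V^\pi_{c_i}\le\bar C_i$ for all $i$, where the budgets $\bar C_i$ are given. We assume that a safe policy exists, and write $V^*$ for the largest value of a safe policy. This value is attained by a Markov policy [18], so the benchmark is the usual one.

### 2.2 Safe Exploration with a Known Safety Model

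The learner chooses a policy $\pi_k$ for each episode $k\in[K]$. With high probability, all of these policies must be safe. The regret is
$$R(K)=\sum_{k=1}^K\big(V^*-V_r^{\pi_k}\big).$$

**Assumption 1 (Known safety model [7]).** The learner knows a set $\mathcal X$ of $X$ safety states, a map $\phi$ from states to $\mathcal X$, a point $x_1$ with $\phi(s_1)=x_1$, and kernels $\bar P_h$ such that
$$P_h\big(\phi^{-1}(x')\mid s,a\big)=\bar P_h\big(x'\mid\phi(s),a\big).$$
Each $c_{i,h}(s,a)$ is a known function of $(\phi(s),a)$.

**Remark 2.** The assumption does not reveal which policies are safe. In the streaming example $X=1$, yet the cost of "transmit fast when the buffer is low" depends on the unknown buffer dynamics.

Let $W_{i,h}(x)$ be the smallest expected remaining cost of type $i$ from $(h,x)$, with $W_{i,H+1}=0$. It can be computed from the safety model. Define the *consumption* of an action by
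$$g_{i,h}(x,a)=c_{i,h}(x,a)+\bar P_h(\cdot\mid x,a)W_{i,h+1}-W_{i,h}(x)\ \ge 0,$$
and let $G_i=\sum_h g_{i,h}(\phi(s_h),a_h)$. Telescoping gives $V^\pi_{c_i}=W_{i,1}(x_1)+\mathbb E^\pi G_i$. Hence
$$\pi\text{ is safe}\iff \mathbb E^\pi G_i\le B_i:=\bar C_i-W_{i,1}(x_1)\quad\text{for all }i. \tag{1}$$
Here $B_i\ge0$, and $B_i=0$ is allowed.

The safety model is **compatible** if every $(h,x)$ has a *null action*, meaning an action with $g_{i,h}(x,a)=0$ for all $i$. Equivalently, one policy minimizes all $m$ costs from every $(h,x)$. Every safety model with one constraint is compatible. So is any collection of action costs with a common idle action. The *null policy* always plays a null action.

## 3 Algorithm and Performance Guarantee

Let the safety model be compatible. By prepending a step with no reward or consumption, which replaces $H$ by $H+1$, we may assume that $s_1$ is fixed. For $\delta\in(0,1/4)$, set
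$$N=SAH,\quad L=\log\frac{2mSAH^2K^3}{\delta},\quad \eta=\min\Big\{\frac14,\ m\sqrt{\frac{NL^3}{K}}\Big\},\quad u_0=\frac1{8m+1}.$$

**Rounding.** Forbid every action with $g_i>KB_i$ for some $i$. On the remaining actions, replace $g_i$ by $\lceil HKg_i/B_i\rceil$, or by $0$ if $B_i=0$. From now on $g$ and $G$ refer to these integers, and policies use only the remaining actions. Every budget becomes $B=HK$, and $G_i\le\bar G:=H^2K^2$. Null actions remain null.

**The fuse.** Suppose we have a policy $\pi$ and a forecast law $\tilde{\mathbb P}^\pi$ for its consumption. Write $\tilde T_i(y)=\tilde{\mathbb P}^\pi(G_i\ge y)$. For a *level* $\epsilon\in(0,1]$, define the nonincreasing functions
$$\tau_i(0)=1,\qquad \tau_i(y)=\frac{\tilde T_i(y)}{\tilde T_i(y)+\epsilon}\quad(y\ge1).$$

The *fused policy* $\pi^\epsilon$ draws one uniform variable $u\in(0,1]$ and then follows $\pi$. Before each action it computes the total consumption $(y_1,\dots,y_m)$ that it would have after the action. If $u>\min_i\tau_i(y_i)$, the fuse *trips*: the action is not taken, and the null policy is used for the rest of the episode.

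For $i\in[m]$ and $y\in[\bar G]$, the learner can observe the event
$$E_{i,y}=\{u\le u_0\}\cap\{\text{the fuse trips, or }G_i\ge y\}.$$

**The planner.** Let $n(z)$ be the number of earlier visits to row $z$, rounded down to a power of two, or $0$ if there are none. The vector $n$ is the *profile*. Let $\hat P_z$ be the empirical law of the first $n(z)$ transitions from $z$.

In the *optimistic model*, row $z$ consumes $g(z)$ and pays $r(z)$, or pays $1$ if $n(z)=0$. Then, with probability
$$\beta(z)=\min\Big\{1,\frac{2mL}{\eta\, n(z)}\Big\},$$
the episode ends with an additional reward $2H$. Otherwise the next state is drawn from $\hat P_z$. The total reward in this model is at most $3H$. We write $\tilde V^\pi$, $\tilde{\mathbb P}^\pi$ and $\tilde{\mathbb E}^\pi$ for its values, probabilities and expectations.

For each $\lambda$ in the grid $\Lambda=\{0,K^{-2},2K^{-2},\dots,K^{-1}\}^m$, let $\pi_\lambda$ maximize $\tilde V^\pi-\lambda\cdot\tilde{\mathbb E}^\pi G$. It is computed by backward induction with a fixed tie-breaking rule. The *dictionary* consists of these policies and the null policy. The *plan* is a mixture of dictionary policies that solves the linear program
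$$\max_\pi\ \tilde V^\pi\quad\text{s.t.}\quad\tilde{\mathbb E}^\pi G_i\le B\quad(i\in[m]). \tag{2}$$

**Algorithm 1: FUSE**

An *epoch* is a maximal run of episodes with the same profile. At the start of each epoch, go to step 1.

1. Compute the plan $\pi$ from (2) and its tails $\tilde T_i$ in the optimistic model. Set $\epsilon=1$.
2. Play $\pi^\epsilon$ for a *stage* of $\lceil256L/(u_0\epsilon^2)\rceil$ episodes.
3. If every $E_{i,y}$ had frequency at most $u_0(\tilde T_i(y)+3\epsilon/8)$ in this stage, halve $\epsilon$ and go to step 2.
4. Otherwise *freeze*: play $\pi^\epsilon$ until the epoch ends.

The tails are computed by dynamic programming over the state and the integer consumption. For fixed $m$, the running time is polynomial in $S,A,H,K$.

**Theorem 3.** *Suppose that Assumption 1 holds with a compatible safety model. For every feasible budget and every $K$, with probability at least $1-4\delta$, all policies played by FUSE are safe and*
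$$R(K)=O\big(m^2L^{5/2}\sqrt{H^3SAK}\big).$$

Unconstrained MDPs are the case $X=m=1$ with zero cost. Their minimax expected regret is $\Omega(\sqrt{H^3SAK})$ when $A\ge2$, $K\ge SAH$, and $S$ and $H/\log_AS$ exceed suitable constants [8]. Theorem 3 is therefore optimal up to logarithms for fixed $m$.

The next result shows that compatibility and a positive failure probability are both needed. Call a learner *reliable* if, on every CMDP with the given safety model, all its policies are safe with probability at least $7/8$.

**Theorem 4.**

*(a) Fix any safety model in which no policy minimizes all costs from $x_1$. There is $c_0>0$ with the following property. For every $\gamma>0$ there are budgets, met with slack $\gamma$ by a known policy, and a CMDP with $2X$ states on which every reliable learner has*
$$R(K)\ge c_0\min\{K,\lfloor c_0/\gamma^2\rfloor\}$$
*with probability at least $1/2$.*

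*(b) For every $\gamma\in(0,1/4]$ there is an instance with $m=2$, $X=H=1$ and a known policy of slack $\gamma$, on which every reliable learner has $R(K)\ge\frac1{100}\min\{K,\sqrt K/\gamma\}$ with probability at least $1/2$.*

*(c) There is a safety model with $m=X=H=1$ and a budget such that any learner that is almost surely safe on all its CMDPs has $R(K)\ge K/4$ on one of them.*

If $(h,x)$ has no null action, part (a) applies to episodes that start there, and $\gamma=\sqrt{c_0/K}$ gives linear regret. Thus, for each safety model, the worst-case regret over starting points and strictly feasible budgets is $\tilde O(\sqrt K)$ if the model is compatible and $\Omega(K)$ if it is not.

Finally, let the state space be arbitrary and the rewards known. Suppose that the true environment $M^*$ belongs to a known finite class $\mathcal M$. Let $\mathsf h_\pi(M,M')=\|\sqrt{p}-\sqrt{p'}\|_2$ be the Hellinger distance between the trajectory laws of $\pi$ in two environments. Put $\ell=\log(|\mathcal M|/\delta)$. Let $\xi\ge1$ be such that all sequences of at most $K$ pairs $(M_k,\pi_k)$, with $M_k\in\mathcal M$, satisfy
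$$\Big[\ \sum_{j<k}\mathsf h^2_{\pi_j}(M_k,M^*)\le4\ell\ \text{ for all }k\ \Big]\implies\sum_k\mathsf h^2_{\pi_k}(M_k,M^*)\le\xi. \tag{3}$$
This is an on-policy Hellinger form of the eluder condition in [17]. Without constraints, it gives optimistic maximum likelihood the regret bound $H\sqrt{\xi K}$.

**Theorem 5.**

*(a) Under Assumption 1 with a compatible safety model, there is a learner that, with probability at least $1-\delta$, plays only safe policies and has $R(K)=O(m^2H\sqrt{\xi K}\log(2K))$.*

*(b) Let $m=1$. Suppose that Assumption 1 holds except that $\bar P$ is unknown, and that a baseline with cost at most $\bar C_1-\gamma$ is given, with $\gamma>0$ known. There is a learner that, with probability at least $1-4\delta$, plays only safe policies and has*
$$R(K)=\tilde O\Big(H\sqrt{\xi K}+\frac{H^3X\sqrt{AK}}{\gamma}+\frac{H^3\xi}{\gamma}\Big).$$

The middle term in (b) is the bound of DOPE with $S$ replaced by $X$.

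## 4 Analysis

This section proves Theorem 3. Propositions 8 and 10 and Theorems 4 and 5 are proved in Appendix B.

### 4.1 Preliminaries

**Lemma 6 (Rounding).** *After rounding, every policy with $\mathbb E^\pi G_i\le B$ for all $i$ is safe. Some such policy has value at least $V^*-(m+1)H/K$.*

*Proof.* The first claim follows from (1), because consumption was rounded up.

For the second, run an optimal policy with probability $K/(K+1)$ and the null policy otherwise. Switch to the null policy before the first forbidden action. By Markov's inequality, this switch has probability at most $m/K$. Rounding adds at most $H$ to each rescaled total, so the expected consumption is at most $\frac K{K+1}(HK+H)=B$. ∎

Let $T_i(y)=\mathbb P^\pi(G_i\ge y)$ be the true tails of the unfused policy. Call a level $\epsilon$ **valid** if $T_i(y)\le\tilde T_i(y)+\epsilon$ for all $i,y$. Level $1$ is always valid.

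Let $\kappa^\epsilon_i$ be the largest $y\in\{0,\dots,\bar G\}$ with $\tau_i(y)\ge u_0$. Let $\kappa^{i,y}$ be the vector $\kappa^\epsilon$ with its $i$th entry replaced by $\min\{\kappa_i^\epsilon,y-1\}$.

**Lemma 7 (Fuse).** *Suppose that $\tilde{\mathbb E}^\pi G_i\le B$ for all $i$.*

*(a) If $\epsilon$ is valid, then $\mathbb E^{\pi^\epsilon}G_i\le B$ for all $i$, and the fuse trips with probability at most $m\epsilon\log(e/\epsilon)$.*

*(b) For every $\epsilon$,*
$$u_0T_i(y)\le\mathbb P^{\pi^\epsilon}(E_{i,y})\le u_0\,\mathbb P^\pi(G\not\le\kappa^{i,y}), \tag{4}$$
$$\tilde{\mathbb P}^\pi(G\not\le\kappa^\epsilon)\le\epsilon/8,\qquad\tilde{\mathbb P}^\pi(G\not\le\kappa^{i,y})\le\tilde T_i(y)+\epsilon/8. \tag{5}$$

*Proof.* Couple the runs of $\pi$ and $\pi^\epsilon$ until the fuse trips. Let $G$ and $G'$ be their total consumptions. Then $G$ is independent of $u$. Consumption only increases and each $\tau_i$ is nonincreasing, so the fuse trips exactly when $u>\min_i\tau_i(G_i)$.

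(a) If $G'_i\ge y$, then $G_i\ge y$ and $u\le\tau_i(y)$. Hence
$$\mathbb EG_i'\le\sum_{y\ge1}T_i(y)\tau_i(y)\le\sum_{y\ge1}\tilde T_i(y)\le B.$$
Validity also gives $1-\tau_i(y)\le\min\{1,\epsilon/T_i(y)\}$. Since $\mathbb P(T_i(G_i)\le t)\le t$ for all $t\in[0,1]$,
$$\mathbb P(u>\tau_i(G_i))\le\int_0^1\min\{1,\epsilon/t\}\,dt=\epsilon\log(e/\epsilon).$$
Summing over $i$ bounds the probability of a trip.

(b) Suppose that $u\le u_0$. If $G_i\ge y$, then the fuse trips or $G'_i\ge y$. Conversely, a trip implies $G\not\le\kappa^\epsilon$, and $G_i'\ge y$ implies $G_i\ge y$. This proves (4).

For $y\ge1$, the inequality $\tau_i(y)<u_0$ is equivalent to $\tilde T_i(y)<\epsilon/(8m)$. Thus $\tilde T_i(\kappa_i^\epsilon+1)\le\epsilon/(8m)$, and a union bound gives (5). ∎

### 4.2 Feasibility and Optimism of the Plan

The null policy is always feasible for (2), so FUSE needs no initial baseline phase. Null actions also keep the optimal value function for the reward $r-\lambda\cdot g$ inside $[0,H]$, however large $\lambda$ is. For this reason the amount of optimism need not grow as the budget shrinks.

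**Proposition 8.** *With probability at least $1-\delta$, every plan $\pi$ satisfies*
$$\tilde V^\pi\ge V^*-6\eta H-(2m+1)H/K.$$

### 4.3 Safe Exploration Guarantee

**Proposition 9.** *With probability at least $1-\delta$, in every completed stage the frequency of each $E_{i,y}$ is within $u_0\epsilon/8$ of its probability. On this event every level used is valid, and every policy played is safe.*

*Proof.* Condition on the history at the start of a stage. Its episodes are i.i.d. if we imagine it running to completion. The variable $\mathbf 1\{E_{i,y}\}/u_0$ lies in $[0,1/u_0]$ and has variance at most $1/u_0$. Apply Lemma 11(a) in Appendix A with $\theta=u_0\epsilon/16$. The empirical mean deviates by more than $\epsilon/8$ with probability at most $2e^{-L}$. A union bound over at most $K$ stages and $m\bar G$ events proves the first claim.

If the test in step 3 passes, then (4) gives $T_i(y)\le\tilde T_i(y)+3\epsilon/8+\epsilon/8$. So the next level $\epsilon/2$ is valid. Safety follows from Lemmas 6 and 7(a). ∎

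This proof does not use the accuracy of the planner or the Markov property of the full state. It needs only a correct safety model and an environment that resets independently between episodes.

### 4.4 Regret Analysis

Two difficulties remain. The plan is chosen from the same data that produce its forecast. Also, the fuse could block the trajectories that would correct a poor forecast. The next proposition handles both. It controls the forecast only up to the cap $\kappa^\epsilon$, and a trajectory is executed up to this cap with probability at least $u_0$.

**Proposition 10.** *With probability at least $1-2\delta$ there are numbers $D_k\ge0$, equal for episodes in the same epoch and at the same level, such that*
$$\sum_kD_k=O\big(\eta K+m^2NL^3/\eta\big).$$
*Moreover, if episode $k$ uses plan $\pi$ and level $\epsilon$, then for every integer vector $0\le\kappa\le\kappa^\epsilon$,*
$$\mathbb P^\pi(G\not\le\kappa)\le\tilde{\mathbb P}^\pi(G\not\le\kappa)+D_k,\qquad\tilde V^\pi\le V_r^\pi+3H(D_k+\epsilon/8). \tag{6}$$

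*Proof of Theorem 3.* Work on the events of Propositions 8, 9 and 10. Safety is part of Proposition 9. If $\eta=1/4$, the regret bound follows from $R(K)\le HK$. So assume that $\eta=m\sqrt{NL^3/K}$.

Let episode $k$ be the $t_k$th episode of its epoch, and let $\epsilon_k$ be its level. If the level is not frozen, summing the stage lengths gives $t_k=O(mL/\epsilon_k^2)$. If it is frozen, a test has failed for some $(i,y)$. Proposition 9 and (4), (5), (6) then give
$$\tilde T_i(y)+\tfrac38\epsilon_k<\mathbb P^\pi(G\not\le\kappa^{i,y})+\tfrac18\epsilon_k\le\tilde T_i(y)+\tfrac14\epsilon_k+D_k.$$
In both cases,
$$\epsilon_k\le8D_k+O\big(\sqrt{mL/t_k}\big). \tag{7}$$

The stage lengths also imply $\epsilon_k\ge K^{-1/2}$, so $\log(e/\epsilon_k)\le L$. By Lemma 7(a), fusing the plan loses at most $HmL\epsilon_k$ in value. Combining this with Proposition 8 and (6),
$$V^*-V_r^{\pi_k}\le H\Big(6\eta+\frac{2m+1}K+3D_k+(mL+1)\epsilon_k\Big).$$

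There are $O(NL)$ epochs, so the Cauchy–Schwarz inequality gives $\sum_kt_k^{-1/2}=O(\sqrt{NLK})$. Summing over $k$ and using (7),
$$R(K)=O\Big(HmL\big(\eta K+m^2NL^3/\eta+L\sqrt{mNK}\big)\Big)=O\big(m^2L^{5/2}H\sqrt{NK}\big).\qquad∎$$

## 5 Conclusion

With one constraint and known safety dynamics, safe exploration has the same minimax regret as unconstrained exploration, up to logarithms. A dependence on the margin is needed only when the safety dynamics are uncertain or the constraints conflict.

**Limitations:** Safety refers to expected cost, as in [1–4]. Unlike DOPE, FUSE plays policies with memory within an episode. We do not claim that the factor $m^2$ or the bound in Theorem 5(b) is optimal, and Theorem 5 has no computational guarantee. The dichotomy ranges over starting points. For a fixed start from which a safest policy avoids every conflict, neither Theorem 3 nor Theorem 4(a) covers an incompatible model.

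## Appendix A. Useful Technical Results

The first lemma collects standard Bernstein and Chernoff bounds.

**Lemma 11.** *(a) Let $\hat p$ be the empirical law of $n$ independent samples from $p$. Let $f$ take values in an interval of length at most $1/\theta$. For either sign,*
$$\mathbb E\exp\big(\pm\theta n(\hat p-p)f-\theta^2n\operatorname{Var}_pf\big)\le1.$$
*Hence $\pm(\hat p-p)f\le\theta\operatorname{Var}_pf+t/(\theta n)$ with probability at least $1-e^{-t}$.*

*(b) Let $Y_k\in[0,1]$ be adapted to $(\mathcal F_k)$. With probability at least $1-\delta$, for all $n$,*
$$\sum_{k\le n}\mathbb E[Y_k\mid\mathcal F_{k-1}]\le2\sum_{k\le n}Y_k+2\log(1/\delta).$$

*Proof.* Part (a) follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality. For (b), the bound $e^{-y}\le1-y/2$ on $[0,1]$ makes $\exp\sum_{k\le n}(\frac12\mathbb E[Y_k\mid\mathcal F_{k-1}]-Y_k)$ a supermartingale. Apply Ville's inequality. ∎

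Let $\psi(v)=v+2\eta v^2$. On $[0,1]$ it is increasing and Lipschitz with constant $1+4\eta\le2$. It satisfies
$$\mathbb E\psi(Y)=\psi(\mathbb EY)+2\eta\operatorname{Var}Y. \tag{8}$$

**Lemma 12.** *Let $Y_h\in[0,1]$ and $b_h\ge0$ be adapted, with $Y_1$ deterministic. Write $\mathbb E_h$ and $\operatorname{Var}_h$ for the conditional mean and variance at step $h$. If*
$$Y_h\le b_h+\mathbb E_hY_{h+1}+\eta\operatorname{Var}_hY_{h+1}\qquad(h\in[H]),$$
*then $Y_1\le(1+4\eta)\,\mathbb E[Y_{H+1}+\sum_hb_h]$.*

*Proof.* By the Lipschitz bound and (8),
$$\psi(Y_h)\le\psi(\mathbb E_hY_{h+1})+(1+4\eta)(b_h+\eta\operatorname{Var}_hY_{h+1})\le\mathbb E_h\psi(Y_{h+1})+(1+4\eta)b_h.$$
Take expectations, sum over $h$, and use $v\le\psi(v)\le(1+4\eta)v$. ∎

## Appendix B. Proof of the Main Results

For the tabular proofs, give each row $z$ an independent *tape* of $K$ i.i.d. samples from $P_z$, read in order at successive visits. Let $\hat P_{z,n}$ be the empirical law of its first $n$ entries. Let $J=\lfloor\log_2K\rfloor+1$. The positive entries of a profile lie in $\{1,2,4,\dots,2^{J-1}\}$.

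### B.1 Proof of Proposition 8

For $\lambda\in\Lambda$, let $Hv_h$ be the true optimal value function for the reward $r-\lambda\cdot g$. Null actions ensure $v_h\in[0,1]$.

Apply Lemma 11(a) to $\psi(v_{h+1})$ with $\theta=\eta/2$ and $t=mL$. Use $\operatorname{Var}\psi(v_{h+1})\le4\operatorname{Var}v_{h+1}$ and (8). Since $NJ|\Lambda|e^{-mL}\le\delta$, with probability at least $1-\delta$,
$$\hat P_{z,n}\psi(v_{h+1})+\frac{2mL}{\eta n}\ge\psi(P_zv_{h+1}) \tag{9}$$
for all $\lambda\in\Lambda$, all rows $z=(h,s,a)$ and all $J$ values of $n$.

Fix a profile, and let $H\tilde v_h$ be the corresponding optimal value function in the optimistic model. We claim that
$$\tilde v_h\ge\psi(v_h)-o_h,\qquad o_h=2\eta+4\eta(H+1-h)/H.$$
This holds at $h=H+1$. For the induction step, let $z=(h,s,a)$ use an action that is optimal for $v_h(s)$. Put $d=(r(z)-\lambda\cdot g(z))/H$ and $\mu=P_zv_{h+1}$. Then $v_h(s)=d+\mu$. Since $d\le1/H$, we have $v_h(s)^2\le\mu^2+2/H$.

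If $\beta(z)=1$, then $\tilde v_h(s)\ge d+2\ge v_h(s)$, which suffices. Otherwise put $q=\hat P_z\psi(v_{h+1})-o_{h+1}$, so that $q\le1$. The induction hypothesis and (9) give
$$\tilde v_h(s)\ge d+2\beta(z)+(1-\beta(z))q\ge d+\beta(z)+q\ge d+\psi(\mu)-o_{h+1}\ge\psi(v_h(s))-o_h.$$
This proves the claim.

Taking $h=1$ and comparing with the policy of Lemma 6,
$$\tilde V^{\pi_\lambda}-\lambda\cdot\tilde{\mathbb E}^{\pi_\lambda}G+B\|\lambda\|_1\ge V^*-6\eta H-(m+1)H/K. \tag{10}$$

By linear programming duality, the value of (2) is
$$\min_{\nu\ge0}\ \max_{\pi\text{ in the dictionary}}\big\{\tilde V^\pi-\nu\cdot\tilde{\mathbb E}^\pi G+B\|\nu\|_1\big\}.$$
If some $\nu_i>1/K$, the null policy makes the maximum at least $H\ge V^*$. Otherwise round $\nu$ up to $\lambda\in\Lambda$ and use $\pi_\lambda$. Since $G\ge0$ and $B\|\lambda-\nu\|_1\le mH/K$, inequality (10) gives the result. ∎

### B.2 Proof of Proposition 10

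**Step 1: capped runs.** Fix a dictionary policy and a cap $\kappa\in\{0,\dots,\bar G\}^m$. The *capped run* follows the policy, but stops just before the first action that would make its consumption exceed $\kappa$ in some coordinate. We use two scores in $[0,1]$:

- the reward collected, divided by $3H$;
- the indicator that the cap never stops the run.

For either score, let $f_h(s,\kappa)$ be its expectation in the optimistic model when the run starts at $(h,s)$ with remaining cap $\kappa$. Thus $f_{H+1}=0$ for the first score and $f_{H+1}=1$ for the second.

Let $z$ be the row chosen at $(h,s)$. Put $\varrho(z)=r(z)/(3H)$ for the first score and $\varrho(z)=0$ for the second. If $g(z)\not\le\kappa$, then $f_h(s,\kappa)=0$. If $g(z)\le\kappa$ and $n(z)>0$, then
$$f_h(s,\kappa)\le\varrho(z)+\beta(z)+\hat P_zf_{h+1}(\cdot,\kappa-g(z)). \tag{11}$$

**Step 2: concentration along profiles.** The profiles of a run of FUSE increase coordinatewise, so they lie in a maximal chain of profiles. Each maximal chain has $NJ+1$ elements, and there are at most $N^{NJ}$ such chains.

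Fix one maximal chain. Let $\mathcal G_h$ be the family of functions $f_{h+1}(\cdot,\kappa)$ indexed by the profiles in the chain, the dictionary indices, the caps and the two scores. It has at most
$$Q=2(NJ+1)(|\Lambda|+1)(\bar G+1)^m$$
members. Dictionary policies are computed backwards in time, so $\mathcal G_h$ is determined by the tapes at steps after $h$.

For a row $z$ at step $h$, define
$$Z_z=0\vee\max_{n,\ f\in\mathcal G_h}\big\{\eta n(\hat P_{z,n}-P_z)f-\eta^2n\operatorname{Var}_{P_z}f\big\},$$
where $n$ ranges over the $J$ powers of two. Given the tapes after step $h$, the variables $Z_z$ at step $h$ are independent. By Lemma 11(a), each $e^{Z_z}$ has conditional mean at most $1+JQ$. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\Big(\sum_zZ_z\Big)\le(1+JQ)^N.$$

Apply Markov's inequality and a union bound. With probability at least $1-\delta$, every maximal chain satisfies
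$$\sum_zZ_z\le N\log(1+JQ)+NJ\log N+\log(1/\delta)=O(mNL^2). \tag{12}$$
From now on, use a maximal chain that contains the realized profiles $n_k$.

**Step 3: comparison with the true model.** Set
$$e_k(z)=\frac{2mL+Z_z}{\eta\,(n_k(z)\vee1)}.$$
Suppose that $g(z)\le\kappa$, and write $f'=f_{h+1}(\cdot,\kappa-g(z))$. Then (11) and the definition of $Z_z$ give
$$f_h(s,\kappa)\le\varrho(z)+e_k(z)+P_zf'+\eta\operatorname{Var}_{P_z}f'.$$
This also holds when $n_k(z)=0$, because then $e_k(z)\ge1$.

Hold the data fixed and consider a fresh capped run in the true environment. Apply Lemma 12 with $Y_h$ equal to $f_h$ at the current state and remaining cap, and with $b_h=\varrho(z_h)+e_k(z_h)$. Set both to zero once the run stops. We obtain
$$\text{model score}\le\text{true score}+4\eta+2\,\mathbb E\sum_{z\text{ executed}}e_k(z), \tag{13}$$
where both scores are expectations. By linearity, (13) also holds for the plan, which is a mixture.

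Let $w_k(z)$ be the probability that the played policy $\pi_k$ visits $z$. If $\kappa\le\kappa^\epsilon$ and $u\le u_0$, the fused policy executes every action of the capped run. The last expectation in (13) is therefore at most $u_0^{-1}\sum_zw_k(z)e_k(z)$. Define
$$D_k=4\eta+\frac2{u_0}\sum_zw_k(z)e_k(z).$$
This number depends on $k$ only through the epoch and the level.

The second score gives the first inequality of (6). For the second inequality, use the first score with $\kappa=\kappa^\epsilon$. By (5), the cap removes at most $3H\epsilon/8$ of the expected model reward. The true capped reward has mean at most $V_r^\pi$.

**Step 4: summation.** For every row, the doubling rule gives
$$\sum_k\frac{\mathbf 1\{z\text{ is visited in episode }k\}}{n_k(z)\vee1}\le J+1.$$
By Lemma 11(b) and a union bound, with probability at least $1-\delta$, every row has $\sum_kw_k(z)/(n_k(z)\vee1)=O(L)$. Together with (12), this gives $\sum_kD_k=O(\eta K+m^2NL^3/\eta)$. ∎

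### B.3 Proof of Theorem 4

In each construction the state is $(x,\sigma)$. The bit $\sigma\sim\mathrm{Bernoulli}(p)$ is drawn at the start of an episode and then stays fixed. Only $p$ is unknown, and regret is measured at $p=1/2$.

The KL divergence of $\mathrm{Bernoulli}(1/2\pm t)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4t^2$. By Pinsker's inequality, the corresponding laws of the first $n$ episodes differ by at most $t\sqrt{2n}$ in total variation.

**(a)** Let $\mathcal C$ be the polytope of expected cost vectors attainable in the safety model. Suppose that every strictly positive $\lambda$ gave a unique minimizer of $\lambda\cdot v$ over $\mathcal C$. That minimizer would be locally constant in $\lambda$, and hence constant on the open orthant. Letting $\lambda$ approach the coordinate vectors would show that it minimizes every cost, contrary to the hypothesis.

So some strictly positive $\lambda$, with $\sum_j\lambda_j=1$, has two distinct minimizers $v^0,v^1$. Choose a coordinate $i$ and the labels so that $\Delta=v_i^1-v_i^0>0$. Set
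$$\bar C=(v^0+v^1)/2+\gamma\mathbf 1.$$
A known policy attains the midpoint, and so has slack $\gamma$. Every $v\in\mathcal C$ with $v\le\bar C$ satisfies $\lambda\cdot(\bar C-v)\le\gamma$. Hence
$$0\le\bar C_i-v_i\le\gamma/\lambda_i. \tag{14}$$

Let the reward be $c_i$ when $\sigma=1$ and $1-c_i$ when $\sigma=0$. Conditionally on $\sigma$, a policy has cost vectors $w^0,w^1\in\mathcal C$. These do not depend on $p$, and every such pair is attainable. The value of the policy at $p=1/2$ is $(H+w_i^1-w_i^0)/2$. The pair $(v^0,v^1)$ shows that $V^*\ge(H+\Delta)/2$.

Put $t=2\gamma/(\lambda_i\Delta)$ and $n=\min\{K,\lfloor1/(32t^2)\rfloor\}$. If $n=0$, the claim follows from safety alone, so assume $n\ge1$. If a policy is safe at both $p=1/2$ and $p=1/2+t$, then (14) gives $t|w_i^1-w_i^0|\le\gamma/\lambda_i$. Its regret is therefore at least $\Delta/4$.

Under $p=1/2$, with probability at least $1-\frac18-\frac18-\frac14$, all policies are safe at $1/2$ and the first $n$ are also safe at $1/2+t$. On this event $R(K)\ge n\Delta/4$. Take $c_0=\min\{\Delta/4,(\lambda_i\Delta)^2/128\}$.

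**(b)** The actions are pairs $(a,e)\in\{0,1\}^2$, with
$$c_1=\frac a2+2\gamma e,\qquad c_2=\frac{1-a}2+2\gamma e,\qquad r=\frac{\mathbf 1\{a=\sigma\}+e}2.$$
Both budgets equal $1/4+\gamma$. A uniform $a$ with $e=0$ has slack $\gamma$. At $p=1/2$, the choice $a=\sigma$ with a uniform $e$ is safe, so $V^*\ge3/4$.

For a policy, let $d=\mathbb E[a\mid\sigma=1]-\mathbb E[a\mid\sigma=0]\le1$, and let $\bar e$ be the mean of $e$ at $p=1/2$. Its regret is at least $(1-d)/4+(1/2-\bar e)/2$.

Put $t=\min\{\gamma,1/(8\sqrt{2K})\}$. Adding the first constraint at $1/2+t$ to the second at $1/2-t$ gives $td+4\gamma\bar e\le2\gamma$. A policy that is safe at both values therefore has regret at least
$$\frac{1-d}4+\frac{td}{8\gamma}\ge\frac t{8\gamma}.$$
Under $p=1/2$, all $K$ policies are safe at both values with probability at least $1-2(\frac18+\frac18)$. This proves (b).

**(c)** Take $a\in\{0,1\}$, cost $a$, budget $1/2$ and reward $\mathbf 1\{a=\sigma\}$. The laws of the first $K$ episodes are mutually absolutely continuous for $p\in(0,1)$. So almost surely every policy played is safe for all rational $p\in(0,1)$. Letting $p\to1$ gives $\mathbb E[a\mid\sigma=1]\le1/2$. At $p=1/2$ such a policy has value at most $3/4$, while $V^*=1$. ∎

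### B.4 Proof of Theorem 5

**(a)** Let $\mathcal M_k$ contain the models whose log-likelihood on the earlier episodes is within $2\ell$ of the maximum. For each $M$, the process
$$\prod_{j<k}\sqrt{\frac{p_M}{p_{M^*}}(\text{episode }j)}\ \exp\big(\tfrac12\mathsf h^2_{\pi_j}(M,M^*)\big)$$
is a nonnegative supermartingale. With probability at least $1-\delta$, none of these processes ever exceeds $e^\ell$. On this event $M^*\in\mathcal M_k$, and every $M\in\mathcal M_k$ has $\sum_{j<k}\mathsf h^2_{\pi_j}(M,M^*)\le4\ell$. Thus (3) gives
$$\sum_k\omega_k^2\le\xi,\qquad\omega_k:=\max_{M\in\mathcal M_k}\mathsf h_{\pi_k}(M,M^*). \tag{15}$$

*The learner.* Round consumption as in Section 3. In episode $k$, choose $\tilde M\in\mathcal M_k$ and $\pi$ to maximize the value in $\tilde M$, to within $1/K$, subject to $\tilde{\mathbb E}^\pi G_i\le B$ for all $i$. Use $\tilde M$ as the forecast, and put
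$$w(\epsilon)=\max_{M\in\mathcal M_k}\mathsf h_{\pi^\epsilon}(M,\tilde M).$$
Starting from $\epsilon=1$, halve $\epsilon$ as long as $w(\epsilon)\le u_0\epsilon/4$ and $\epsilon>1/K$. Then play $\pi_k=\pi^\epsilon$.

*Safety.* Likelihood ratios between environments depend only on the trajectory, so adjoining a policy's private randomness does not change $\mathsf h$. Also, $\mathsf h$ dominates total variation. Apply (4) in both $M^*$ and $\tilde M$, followed by (5). Whenever the level is halved,
$$u_0T_i(y)\le\mathbb P^{\pi^\epsilon}(E_{i,y})\le u_0\big(\tilde T_i(y)+\epsilon/8\big)+w(\epsilon)\le u_0\big(\tilde T_i(y)+\epsilon/2\big).$$
The final level is therefore valid, and $\pi_k$ is safe by Lemmas 6 and 7(a).

*Regret.* At the final level, $w(\epsilon)\le2\omega_k$ and
$$\frac1{2K}\le\epsilon\le\frac1K+\frac{8\omega_k}{u_0}.$$
Since $M^*\in\mathcal M_k$, Lemma 6 bounds the planned value from below. Apply Lemma 7(a) inside $\tilde M$, where every level is valid, and then pass to $M^*$. This gives
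$$V^*-V_r^{\pi_k}\le\frac{(m+2)H}K+Hm\epsilon\log(e/\epsilon)+2H\omega_k=O\Big(m^2H\log(2K)\Big(\omega_k+\frac1K\Big)\Big). \tag{16}$$
Sum over $k$ using (15) and the Cauchy–Schwarz inequality.

**(b)** The learner works in *rounds*. Each round consists of some baseline episodes, whose data are ignored, followed by one learning episode. Let $k$ now index rounds, and let $\pi_k$ be the policy of the learning episode.

*Optimistic consumption.* For a triple $(h,x,a)$ visited $n$ times in learning episodes, let $\mathcal B$ be the set of distributions within $\ell_1$ distance
$$\Delta_n=\sqrt{2\big(X+\log(XAHK/\delta)\big)/n}$$
of the empirical next safety-state law. If $n=0$, take the whole simplex and $\Delta_0=\infty$. By Hoeffding's inequality and a union bound that includes all subsets of $\mathcal X$, these sets always contain the true laws with probability at least $1-\delta$.

In each round, compute backwards from $W_{H+1}=0$:
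$$F_h(x,a)=c_h(x,a)+\min_{p\in\mathcal B}pW_{h+1},\qquad W_h(x)=\min_aF_h(x,a),\qquad g_h=F_h-W_h.$$
Then $0\le W_h\le H$ and $g_h\ge0$, and every $(h,x)$ has a null action. Put $b_h(x,a)=H\min\{1,\Delta_n\}$. Telescoping in the true environment gives, for every policy,
$$W_1(x_1)+V_g^\pi\le V_c^\pi\le W_1(x_1)+V_g^\pi+V_b^\pi. \tag{17}$$

Construct $\pi_k$ as in part (a), using this $g$ and the budget $\bar C_1-W_1(x_1)$. By the left inequality in (17), that budget is nonnegative and an optimal safe policy meets it. Hence (15) and (16) still hold. The fused policy meets the same budget, so the right inequality gives
$$V_c^{\pi_k}\le\bar C_1+U_k,\qquad U_k:=\max_{M\in\mathcal M_k}V_b^{\pi_k}(M)\le H^2.$$

*Mixing.* In each episode of the round, play $\pi_k$ with probability $q_k=\gamma/(\gamma+U_k)$ and the baseline otherwise. End the round when $\pi_k$ is drawn. This mixture is safe, because $q_kU_k=(1-q_k)\gamma$.

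Its regret is at most $q_kY_k$, where
$$Y_k=(V^*-V_r^{\pi_k})_++HU_k/\gamma\le H+H^3/\gamma.$$
Apply Lemma 11(b), episode by episode, to $Y_k$ times the indicator that the round ends. With probability at least $1-\delta$,
$$R(K)\le2\sum_{\text{completed rounds}}Y_k+2(H+H^3/\gamma)\log(1/\delta). \tag{18}$$

*Summation.* The sum of $b$ along a trajectory lies in $[0,H^2]$. Minkowski's inequality therefore gives $\sqrt{U_k}\le\sqrt{V_b^{\pi_k}}+H\omega_k$, and so
$$U_k\le2V_b^{\pi_k}+2H^2\omega_k^2.$$
There are $XAH$ triples and at most $HK$ visits. By the Cauchy–Schwarz inequality, the realized sum of $b$ over all learning episodes is $\tilde O(H^2X\sqrt{AK})$. By Lemma 11(b), the same bound holds for $\sum_kV_b^{\pi_k}$ with probability at least $1-\delta$. Thus
$$\sum_kU_k=\tilde O\big(H^2X\sqrt{AK}+H^2\xi\big).$$
Substituting this bound and (16) into (18) completes the proof. ∎
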